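\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\init}{s_{\mathrm{init}}}
\newcommand{\dn}[1]{{\downarrow}_{#1}}
\newcommand{\up}[1]{{\uparrow}_{#1}}

\begin{document}
\title{Finite Abstractions and Concavity Inheritance in Bounded Value Iteration for Infinite Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite Abstractions and Concavity Inheritance in BVI}
\institute{}
\maketitle

\begin{abstract}
Phalakarn, Tsai and Hasuo proved that the \emph{widest path operator} of a finite turn-based stochastic game has the reachability value as its only fixed point, so that their \emph{bounded value iteration (BVI)} algorithm terminates. Both conclusions can fail on infinite state spaces. We determine exactly what the iteration computes there. In every turn-based game with finitely many actions per state and with non-zero probabilities bounded away from zero, its limit is the infimum of the upper bounds given by \emph{all finite abstractions} of the game. Hence the algorithm terminates for every precision if and only if finite abstractions approximate the value. This is also equivalent to a form of fixed-point uniqueness that is stable under perturbation. For a refined operator, the limit theorem needs no restriction on probabilities or actions, and it covers concurrent and robust games.

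The proof, by what we call \emph{concavity inheritance}, compares the iteration with a fair random walk on the values of an abstraction. The resulting error bound does not involve the size of the game, and for the refined operator it is attained for every finite set of values. For games with finitely many distinct values, in particular for all finite-state games, we also obtain a BVI algorithm that stops after $O(H\log(1/\varepsilon))$ iterations. Here $H$ is the sum of the reciprocal gaps between consecutive values.
\end{abstract}

\section{Introduction}\label{sec:intro}

\myparagraph{Stochastic Games.}
In a stochastic game (SG) with a reachability objective, Maximizer tries to steer a random process into a target set and Minimizer tries to prevent this. The optimal probability, as a function $V$ of the starting state, is the least fixed point of the Bellman operator $\Phi$.

Games that model programs with counters or stacks have infinitely many states. A standard way to bound $V$ from above in such a game is \emph{finite abstraction}~\cite{KNP06,WZ10}. One partitions the states into finitely many blocks and lets Maximizer choose the state inside the current block. We write $V^\sharp$ for the infimum of the resulting bounds over all finite partitions, computable or not. Finding a good partition is the difficult part of this method.

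\myparagraph{Bounded Value Iteration.}
Iterating $\Phi$ from the zero function gives lower bounds on $V$, but no rule for stopping. Bounded value iteration (BVI) adds a decreasing sequence of upper bounds and stops when the two are close. The upper sequence needs an operator other than $\Phi$, since $\Phi$ may have fixed points above $V$.

\myparagraph{The Previous Widest Path Approach 2WP-BVI: Finite Games.}
Building on~\cite{PTHH20}, Phalakarn, Tsai and Hasuo~\cite{PTH25} use an operator $\Omega$ that solves a non-stochastic widest path game. For finite turn-based SGs, they prove that $V$ is the unique fixed point of $\Omega$ and that their algorithm 2WP-BVI terminates~\cite[Thms.~5.5 and~5.6]{PTH25}. Their proof, by \emph{maximality inheritance}, picks a state where two fixed points differ most. It gives no convergence rate, and they show that uniqueness can fail with infinitely many states~\cite[Rem.~5.7]{PTH25}. The recent extension to robust Markov decision processes (MDPs)~\cite{Heck26} also assumes finitely many states, as does BVI for concurrent games~\cite{GKW25}.

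\myparagraph{Identifying the Limit of Widest Path Iteration, and a New Operator.}
We replace the finiteness assumption by an identity. Consider a turn-based SG with any set of states, finitely many actions per state, and all non-zero probabilities at least some $p>0$. Let $\top$ be the constant function $1$. Then
\[
\lim_{n\to\infty}\Omega^n\top=V^\sharp .
\]
So the iteration matches every finite abstraction in the limit, although it never searches for a partition. In a finite game $V^\sharp=V$, and we recover the two theorems of~\cite{PTH25}.

The identity fails for $\Omega$ if probabilities can be arbitrarily small. We therefore introduce the \emph{cap operator} $\Theta$. It satisfies the identity in every game in the sense of Def.~\ref{def:game}, which allows arbitrary states, actions and probabilities, as well as concurrent moves.

\myparagraph{Contributions.}
In items 1--3, the operator is either $\Omega$, under the assumptions above, or $\Theta$, in any game.
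\begin{enumerate}
\item \emph{The exact limit.} The upper sequence converges to $V^\sharp$ (Thm.~\ref{thm:key}).
\item \emph{A necessary and sufficient condition.} Suppose that value iteration from below converges to $V$, as it does in all finite-state games and in the turn-based SGs above. Then BVI terminates at a state $s$ for every precision iff $V^\sharp(s)=V(s)$. Both hold iff all sufficiently accurate approximate fixed points are close to $V$ at $s$ (Thm.~\ref{thm:iff}).
\item \emph{A sharp rate.} The sequence approaches the bound of any finite abstraction at least as fast as a fair walk on the values of that abstraction is absorbed. For $\Omega$ the walk is slowed by the factor $2p$. For $\Theta$ the estimate is attained, at every step, for every finite set of values (Prop.~\ref{prop:tight}).
\item \emph{A bound for the whole algorithm.} If $V$ takes finitely many values, a dual operator gives lower bounds at the same rate. BVI then stops within $1+\lceil H\rceil\lceil\log_2(1/\varepsilon)\rceil$ iterations, where $H$ sums the reciprocal gaps between consecutive values, including $0$ and $1$ (Thm.~\ref{thm:twosided}).
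\item \emph{Applications to $\Omega$.} Under the assumptions above, $\Omega$ has a unique fixed point whenever the set of values is well-ordered (Thm.~\ref{thm:wo}). On pushdown games it is computable, and it proves every strict upper bound that some finite abstraction proves (Cor.~\ref{cor:pushdown}).
\end{enumerate}
These bounds count iterations. The number $H$ can be very large, and we claim no polynomial running time. On an infinite game, an iteration is effective only if the game is suitably presented.

\myparagraph{Organization.}
After the preliminaries in \S\ref{sec:prelim}, we explain concavity inheritance in \S\ref{sec:principle} and define the operators in \S\ref{sec:operators}. The main results are in \S\ref{sec:bvi}. We discuss related work in \S\ref{sec:related} and conclude in \S\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

For a set $S$, we order $[0,1]^S$ pointwise. We write $\bot$ and $\top$ for the constants $0$ and $1$, $f\wedge g$ for the pointwise minimum, and $\|\cdot\|$ for the supremum norm. Expressions such as $\{f\le c\}$ denote subsets of $S$.

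A monotone operator $\Gamma$ on $[0,1]^S$ has a least fixed point $\mu\Gamma$ and a greatest fixed point $\nu\Gamma$. By the Knaster--Tarski theorem, $\Gamma f\le f$ implies $\mu\Gamma\le f$, and $f\le\Gamma f$ implies $f\le\nu\Gamma$. We put $\Gamma^\omega\bot:=\sup_n\Gamma^n\bot$ and $\Gamma^\omega\top:=\inf_n\Gamma^n\top$. Note that $\nu\Gamma\le\Gamma^\omega\top$.

\subsection{Stochastic Games}

We describe a game by the value of one round, as a function of the payoff received afterwards.

\begin{definition}[game, Bellman operator $\Phi$, value $V$]\label{def:game}
A \emph{game} consists of a non-empty set $S$ of states, a target set $T\subseteq S$, and, for each $s\in S\setminus T$, a monotone map $F_s$ from bounded real functions on $S$ to $\mathbb R$ such that
\begin{equation}\label{eq:affine}
F_s(\alpha f+\beta)=\alpha F_s(f)+\beta\qquad\text{for all }\alpha\ge0\text{ and }\beta\in\mathbb R .
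\end{equation}
Its \emph{Bellman operator} on $[0,1]^S$ is given by $(\Phi f)(s):=1$ for $s\in T$ and $(\Phi f)(s):=F_s(f)$ otherwise. Its \emph{value} is $V:=\mu\Phi$.
\end{definition}

By monotonicity and \eqref{eq:affine}, $f\le f'+\eta$ implies $\Phi f\le\Phi f'+\eta$ for every $\eta\ge0$.

\begin{definition}[turn-based SG]\label{def:sg}
In a \emph{turn-based SG}, each $s\notin T$ belongs to Maximizer or to Minimizer and has a finite non-empty set $\Av(s)$ of actions. Each action $a$ has a discrete distribution $\delta(s,a)$ on $S$, with support $\Post(s,a)$. Put $\phi_f(s,a):=\sum_{s'}\delta(s,a,s')f(s')$ and
\[
F_s(f):=\operatorname*{opt}_{a\in\Av(s)}\phi_f(s,a),
\]
where $\operatorname{opt}$ is $\max$ at Maximizer's states and $\min$ at Minimizer's. For $0<p\le\frac12$, the SG is \emph{$p$-bounded} if all its non-zero probabilities are at least $p$.
\end{definition}

The games of~\cite{PTH25} are the turn-based SGs with finite $S$. Each of them is $p$-bounded for some $p$. Def.~\ref{def:game} also covers
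\[
F_s(f)=\sup_{x}\inf_{y}\sum_{s'}\delta(s,x,y,s')f(s'),
\]
where $x$ and $y$ range over arbitrary non-empty sets. In a concurrent game they are mixed actions. In a robust MDP, $y$ selects distributions from uncertainty sets. For the identification of $\mu\Phi$ with the optimal reachability probability in the usual models, see~\cite{CH08,Kuc11}. Our proofs use only the definition $V=\mu\Phi$.

The equality $V=\Phi^\omega\bot$ holds if $S$ is finite, because $\Phi$ is then continuous. It also holds in every turn-based SG, by monotone convergence and finiteness of $\Av(s)$.

\subsection{Finite Abstractions}

\begin{definition}[abstraction value $V^\sharp$]
For a finite partition $\Pi$ of $S$, let $(A_\Pi f)(s)$ be the supremum of $f$ over the block of $s$. Put $V_\Pi:=\mu(A_\Pi\circ\Phi)$ and $V^\sharp:=\inf_\Pi V_\Pi$.
\end{definition}

A \emph{certificate} is a function $w\in[0,1]^S$ with $\Phi w\le w$. It satisfies $V\le w$ and equals $1$ on $T$. We call it \emph{finite} if it takes finitely many values.

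\begin{lemma}\label{lem:cert}
$V^\sharp$ is the pointwise infimum of the finite certificates. In particular $V\le V^\sharp$, with equality if $V$ takes finitely many values.
\end{lemma}
\begin{proof}
The function $V_\Pi=A_\Pi\Phi V_\Pi$ is constant on blocks and is at least $\Phi V_\Pi$, so it is a finite certificate. Conversely, let $\Pi$ consist of the level sets of a finite certificate $w$. Then $A_\Pi\Phi w\le A_\Pi w=w$, so $V_\Pi\le w$. \qed
\end{proof}

\section{The Concavity Inheritance Principle}\label{sec:principle}

We shall compare an arbitrary game with a one-dimensional random walk.

\begin{definition}[scale, chord, fair walk]
A \emph{scale} is a set $R=\{0=v_0<v_1<\dots<v_k=1\}$. Its gaps are $\gamma_j:=v_j-v_{j-1}$, and $H(R):=\sum_{j=1}^k1/\gamma_j$. We write $R_m:=\{0,\frac1m,\dots,1\}$.

For $g\colon R\to\mathbb R$ and $0<j<k$, the \emph{chord of $g$ around $v_j$} is the affine function $L$ that agrees with $g$ at $v_{j-1}$ and $v_{j+1}$. Put $(Kg)(v_j):=L(v_j)$, and let $Kg$ agree with $g$ at $0$ and $1$. For $0<q\le1$, the \emph{fair walk on $R$ with speed $q$} is the Markov chain $(X_n)$ with transition operator $K_q:=(1-q)I+qK$.
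\end{definition}

Thus $0$ and $1$ are absorbing. From any other point, the walk moves with probability $q$ to one of the two neighbors, in such a way that its mean is unchanged.

A function $g$ is concave iff $Kg\le g$. In that case its chord around $v_j$ satisfies
\begin{equation}\label{eq:chord}
L(v_j)\le g(v_j)\qquad\text{and}\qquad g(v_i)\le L(v_i)\quad\text{for all }i\ne j .
\end{equation}
For convex $g$ these inequalities are reversed.

\begin{lemma}[fair walk]\label{lem:walk}
Let $h_n(v):=\Pr_v[X_n\ne0]$, $h'_n(v):=\Pr_v[X_n=1]$ and $N:=\lceil H(R)/q\rceil$.
\begin{enumerate}
\item[(i)] $h_n$ is concave, $h'_n$ is convex, and both are non-decreasing and fix $0$ and $1$.
\item[(ii)] $h'_n(v)\le v\le h_n(v)$ and $h_n(v)-h'_n(v)\le2^{-\lfloor n/N\rfloor}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $h_n=K_q^nh_0$ and $Kh_0\le h_0$. Since $K_q$ is monotone and commutes with $K$, we get $Kh_n\le h_n$. Clearly $h_n(0)=0$ and $h_n(1)=1$. A concave function with its maximum at the right endpoint is non-decreasing. The argument for $h'_n$ is symmetric.

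(ii) The first claim holds for $n=0$, and it is preserved because $K_q$ fixes the identity function. The difference $h_n(v)-h'_n(v)$ equals $\Pr_v[\tau>n]$, where $\tau$ is the absorption time. Let
\[
t(v):=\frac1q\sum_{0<j<k}\Bigl(\frac1{\gamma_j}+\frac1{\gamma_{j+1}}\Bigr)t_j(v),
\qquad t_j(v):=\min\bigl(v(1-v_j),\,v_j(1-v)\bigr).
\]
The function $t_j$ is affine on each side of $v_j$, where its slope drops by $1$. So $t_j-Kt_j$ equals $(1/\gamma_j+1/\gamma_{j+1})^{-1}$ at $v_j$ and vanishes elsewhere. Hence $t-K_qt=1$ on $R\setminus\{0,1\}$. As $0\le t_j\le\frac14$, we obtain $\mathbb E_v[\tau]\le t(v)\le H(R)/(2q)$. Markov's inequality gives $\Pr_v[\tau>N]\le\frac12$ for all $v$, and the Markov property gives the claim. \qed
\end{proof}

The \emph{concavity inheritance principle} is the following way of comparing the iterates of an operator $\Gamma$ with a certificate $w$ whose values lie in $R$.
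\begin{itemize}
\item One maintains a bound $u\le g\circ w$ with $g$ concave and non-decreasing.
\item For each $v_j$, one replaces $g$ by its chord $L$ around $v_j$. By \eqref{eq:chord}, $L\circ w$ still bounds $u$ outside $\{w=v_j\}$. By \eqref{eq:affine}, $F_s(L\circ w)\le L(w(s))$.
\item One uses this to lower the bound on $\{w=v_j\}$, which gives $\Gamma u\le(K_qg)\circ w$. The new function $K_qg$ \emph{inherits concavity}, so the step can be repeated.
\end{itemize}
No step picks an extremal state, so the size of $S$ plays no role.

\section{Widest Path Games and Caps}\label{sec:operators}

\subsection{The Widest Path Operator}

In the widest path game of~\cite{PTH25}, an action has width $\phi_u(s,a)$ and Maximizer picks its successor. Maximizer receives the least width on the path if it reaches $T$, and $0$ otherwise. We take the fixed-point description~\cite[Lem.~4.4]{PTH25} as the definition, since it makes sense for any $S$.

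\begin{definition}[widest path operator $\Omega$]
In a turn-based SG, $\Omega u:=\mu\Psi_u$. Here $(\Psi_uf)(s):=1$ for $s\in T$, and otherwise
\[
(\Psi_uf)(s):=\operatorname*{opt}_{a\in\Av(s)}\min\Bigl(\phi_u(s,a),\ \sup_{s'\in\Post(s,a)}f(s')\Bigr).
\]
\end{definition}

For a certificate $w$ and $0\le v<1$, call $(s,a)$ a \emph{$v$-exit} if $\phi_w(s,a)\le v$ and $w(s')>v$ for some $s'\in\Post(s,a)$.

\begin{lemma}\label{lem:exit}
If $c\ge0$ and $\phi_u(s,a)\le c$ for all $v$-exits $(s,a)$, then $\Omega u\le c$ on $\{w\le v\}$.
\end{lemma}
\begin{proof}
We may assume $c\le1$. The set $D:=\{w\le v\}$ avoids $T$. Let $f$ be $c$ on $D$ and $1$ elsewhere. At $s\in D$, the inequality $\phi_w(s,a)\le v$ holds for every action if $s$ is Maximizer's, and for some action if $s$ is Minimizer's. Such an action is a $v$-exit or has all its successors in $D$. Hence $\Psi_uf\le f$, and so $\Omega u\le f$. \qed
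\end{proof}

\subsection{The Cap Operator}

For $D\subseteq S$ and $c\in[0,1]$, let $u\dn{D,c}$ be $\min(u,c)$ on $D$ and $u$ elsewhere.

\begin{definition}[cap operator $\Theta$]
In any game, $(D,c)$ is a \emph{cap for $u$} if $\Phi(u\dn{D,c})\le c$ on $D$. We put
\[
(\Theta u)(s):=\inf\{c:\ (D,c)\text{ is a cap for }u\text{ and }s\in D\}.
\]
The operator $\Theta_m$ is defined in the same way, with $c$ restricted to $R_m$.
\end{definition}

The pair $(S,1)$ is always a cap, and a cap with $c<1$ avoids $T$. The difference from $\Omega$ lies in actions that may leave $D$. When such an action is evaluated, its successors inside $D$ already count as at most $c$.

\begin{lemma}\label{lem:basic}
Let $\Gamma$ be $\Theta$ in any game, or $\Omega$ in a turn-based SG.
\begin{enumerate}
\item[(i)] If $\eta\ge0$ and $u\le u'+\eta$, then $\Gamma u\le\Gamma u'+\eta$. So $\Gamma$ is monotone and non-expansive.
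\item[(ii)] $\Phi(u\wedge\Gamma u)\le\Gamma u\le\Phi u$.
\item[(iii)] $\mu\Gamma=V$, each $\Gamma^n\top$ is a certificate, and $\Gamma^n\bot=\Phi^n\bot$.
\item[(iv)] $\Theta_m$ is monotone and $\Theta u\le\Theta_mu\le\Theta u+\frac1m$. In a turn-based SG, $\Theta u\le\Omega u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(D,c)$ be a cap for $u'$ with $c+\eta\le1$. Then $u\dn{D,c+\eta}\le u'\dn{D,c}+\eta$, so $(D,c+\eta)$ is a cap for $u$. This proves the claim for $\Theta$. For $\Omega$, the function $f:=\min(1,\Omega u'+\eta)$ satisfies $\Psi_uf\le f$.

(ii) Every cap $(D,c)$ for $u$ satisfies $u\wedge\Theta u\le u\dn{D,c}$, so $\Phi(u\wedge\Theta u)\le c$ on $D$. Moreover, $(\{s\},(\Phi u)(s))$ is a cap for every $s$. This proves the claim for $\Theta$. For $\Omega$, the definition gives $\Phi(u\wedge f)\le\Psi_uf\le\Phi u$ for all $f$, and we take $f=\Omega u$.

(iii) If $\Gamma u\le u$, then $\Gamma u$ is a certificate by (ii), so $V\le\Gamma u\le u$. This applies to $u=\Gamma^n\top$, to every fixed point of $\Gamma$, and to $u=V$, since $\Gamma V\le\Phi V=V$. The first two claims follow.

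Let $\ell_n:=\Phi^n\bot$. If $j\le n$ and $\ell_j\le\Gamma\ell_n$, then $\ell_{j+1}\le\Phi(\ell_n\wedge\Gamma\ell_n)\le\Gamma\ell_n$. Induction on $j$ gives $\ell_{n+1}\le\Gamma\ell_n\le\Phi\ell_n=\ell_{n+1}$.

(iv) By the proof of (i), a cap remains a cap when $u$ is lowered or $c$ is raised. This gives the claims on $\Theta_m$. For the last claim, let $c\in(0,1]$ and $D:=\{\Omega u<c\}$, which avoids $T$. At $s\in D$, every action (for Maximizer) or some action (for Minimizer) has $\phi_u(s,a)<c$ or $\Post(s,a)\subseteq D$. In both cases the expectation of $u\dn{D,c}$ is at most $c$. So $(D,c)$ is a cap, and $(\Omega u)(s)<c$ implies $(\Theta u)(s)\le c$. \qed
\end{proof}

\subsection{A Dijkstra-Type Algorithm for Caps}

Let $S$ be finite and fix $u$. For $s\in D\subseteq S\setminus T$, define the \emph{threshold}
\[
\theta_D(s):=\min\{x\in[0,1]:\ F_s(u\dn{D,x})\le x\}.
\]
The function $x\mapsto F_s(u\dn{D,x})-x$ is continuous, non-increasing, and non-positive at $1$. So the minimum exists, and $(D,c)$ is a cap iff $c\ge\theta_D(s)$ for all $s\in D$. Enlarging $D$ cannot raise a threshold.

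\begin{algorithm}[ht]
\caption{computing $\Theta u$ in a finite-state game.}\label{alg:cap}
\DontPrintSemicolon
$W\gets\top$; $D\gets S\setminus T$; $c\gets1$\;
\While{$D\ne\emptyset$}{
pick $s\in D$ with the largest $\theta_D(s)$\;
$c\gets\min(c,\theta_D(s))$; $W(s)\gets c$; $D\gets D\setminus\{s\}$\;}
\Return $W$
\end{algorithm}

\begin{proposition}
For finite $S$, Alg.~\ref{alg:cap} returns $\Theta u$ and computes at most $|S|^2$ thresholds.
\end{proposition}
\begin{proof}
Each $W(s)$ is $1$ or the largest threshold of a set that contains $s$. Hence $W\ge\Theta u$. Conversely, let $(E,x)$ be a cap with $E\ne\emptyset$ and $x<1$. Let $s$ be the first state of $E$ to be removed. At that moment $E\subseteq D$, so $\theta_D(s)\le\theta_E(s)\le x$. From then on $c\le x$, so $W\le x$ on $E$. The count is immediate. \qed
\end{proof}

In a turn-based SG, a threshold is found exactly by solving one piecewise affine inequality in $x$ per action. In any finite-state game, bisection finds the threshold rounded up to $R_m$ with $O(1+\log m)$ evaluations of $F_s$. With rounded thresholds, the same proof shows that Alg.~\ref{alg:cap} returns $\Theta_mu$.

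\section{BVI on Arbitrary State Spaces}\label{sec:bvi}

Alg.~\ref{alg:bvi} is the BVI scheme for a lower and an upper operator. The instance $\mathrm{BVI}(\Phi,\Omega)$ is the algorithm 2WP-BVI of~\cite{PTH25}.

\begin{algorithm}[ht]
\caption{$\mathrm{BVI}(\Gamma',\Gamma)$, for a state $\init$ and a precision $\varepsilon>0$.}\label{alg:bvi}
\DontPrintSemicolon
$\ell\gets\bot$; $u\gets\top$\;
\While{$u(\init)-\ell(\init)>2\varepsilon$}{$\ell\gets\Gamma'\ell$; $u\gets\Gamma u$\;}
\Return $\frac12(\ell(\init)+u(\init))$
\end{algorithm}

We treat two settings together. In each, $q$ is the speed of the fair walk.
\begin{description}
\item[(W)] The game is a $p$-bounded turn-based SG, $\Gamma=\Omega$ and $q=2p$.
\item[(C)] The game is arbitrary, $\Gamma=\Theta$ and $q=1$.
\end{description}

\subsection{Correctness and Convergence}

\begin{lemma}[concavity inheritance]\label{lem:inherit}
Assume (W) or (C). Let $w$ be a certificate with values in a scale $R$, and let $u\in[0,1]^S$.
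\begin{enumerate}
\item[(i)] $\Gamma u=0$ on $\{w=0\}$.
\item[(ii)] Let $g\colon R\to[0,1]$ be concave and non-decreasing, with $g(0)=0$ and $g(1)=1$. If $u\le g\circ w$, then $\Gamma u\le(K_qg)\circ w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In (W) there is no $0$-exit, so Lem.~\ref{lem:exit} applies with $v=c=0$. In (C), let $D:=\{w=0\}$. Then $u\dn{D,0}\le w/v_1$, so $F_s(u\dn{D,0})\le F_s(w)/v_1\le0$ for $s\in D$. Thus $(D,0)$ is a cap.

(ii) The claim is trivial on $\{w=1\}$ and follows from (i) on $\{w=0\}$. Fix $0<j<k$ and let $L$ be the chord of $g$ around $v_j$. Its slope is non-negative.

In (C), let $D:=\{w=v_j\}$ and $c:=L(v_j)=(Kg)(v_j)$. By \eqref{eq:chord}, $u\dn{D,c}\le L\circ w$ on all of $S$. For $s\in D$ we have $s\notin T$, and \eqref{eq:affine} gives
\[
F_s(u\dn{D,c})\le F_s(L\circ w)=L(F_s(w))\le L(w(s))=c .
\]
So $(D,c)$ is a cap, and $\Theta u\le c$ on $D$.

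In (W), let $(s,a)$ be a $v_j$-exit. It has a successor with $w>v_j$. Since $\phi_w(s,a)\le v_j$, it also has a successor with $w<v_j$. Each has probability at least $p$, so $\{w=v_j\}$ has probability at most $1-2p$. Put $d:=g(v_j)-L(v_j)\ge0$. By \eqref{eq:chord}, $u\le L\circ w+d\cdot\mathbf 1_{\{w=v_j\}}$. Taking expectations,
\[
\phi_u(s,a)\le L(\phi_w(s,a))+(1-2p)d\le L(v_j)+(1-2p)d=(K_{2p}g)(v_j).
\]
Lem.~\ref{lem:exit} now gives the claim on $\{w=v_j\}$. \qed
\end{proof}

\begin{theorem}[key theorem: the limit is $V^\sharp$]\label{thm:key}
Assume (W) or (C).
\begin{enumerate}
\item[(i)] Let $w$ be a certificate with values in a scale $R$, and let $h_n$ and $N=\lceil H(R)/q\rceil$ be as in Lem.~\ref{lem:walk}. For all $n\ge0$,
\[
\Gamma^{n+1}\top\ \le\ h_n\circ w\ \le\ w+2^{-\lfloor n/N\rfloor}.
\]
\item[(ii)] For all $n\ge0$ and $m\ge1$, some certificate $w$ with values in $R_m$ satisfies $w\le\Gamma^n\top+n/m$.
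\item[(iii)] $V=\mu\Gamma\le\nu\Gamma\le\Gamma^\omega\top=V^\sharp$. In particular, if $V^\sharp=V$, then $V$ is the unique fixed point of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lem.~\ref{lem:inherit}(i) gives $\Gamma\top\le h_0\circ w$. The induction step is Lem.~\ref{lem:inherit}(ii) with $g=h_n$, which is allowed by Lem.~\ref{lem:walk}(i). The second inequality follows from Lem.~\ref{lem:walk}(ii).

(ii) Let $w_n:=\Theta_m^n\top$. This sequence is non-increasing and has values in $R_m$. By Lem.~\ref{lem:basic}(i) and (iv),
\[
w_n\le\Theta^n\top+n/m\le\Gamma^n\top+n/m .
\]
It remains to show that each $w_n$ is a certificate, which is clear for $w_0$. Given $s$, let $c:=w_{n+1}(s)$. As $R_m$ is finite, there is a cap $(D,c)$ for $w_n$ with $s\in D$. We have $w_{n+1}\le c$ on $D$ and $w_{n+1}\le w_n$, so $w_{n+1}\le w_n\dn{D,c}$. Hence $(\Phi w_{n+1})(s)\le c=w_{n+1}(s)$.

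(iii) By (i), $\Gamma^\omega\top$ lies below every finite certificate, so $\Gamma^\omega\top\le V^\sharp$ by Lem.~\ref{lem:cert}. Letting $m\to\infty$ in (ii) gives $V^\sharp\le\Gamma^n\top$ for every $n$. Finally, $V=\mu\Gamma$ by Lem.~\ref{lem:basic}(iii). \qed
\end{proof}

Parts (i) and (ii) relate iterations and certificates game by game. If $n$ iterations prove the bound $c$ at a state, then a certificate with values in $R_m$ proves $c+\varepsilon$ as soon as $m\ge n/\varepsilon$. Conversely, if a certificate with values in $R_m$ proves $c$, then $O(q^{-1}m^2\log(1/\varepsilon))$ iterations prove $c+\varepsilon$.

Rounding need not change the limit. If the $i$-th iteration uses $\Theta_{2^i}$, then Lem.~\ref{lem:basic} shows that the iterates satisfy $\Theta^{i+n}\top\le u_{i+n}\le\Theta^n\top+2^{-i}$.

\begin{theorem}[uniqueness and termination]\label{thm:iff}
Assume (W), or assume (C) and $V=\Phi^\omega\bot$. Whenever $\mathrm{BVI}(\Phi,\Gamma)$ terminates, its output is within $\varepsilon$ of $V(\init)$. Moreover, the following are equivalent.
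\begin{enumerate}
\item[(a)] $V^\sharp(\init)=V(\init)$.
\item[(b)] $\mathrm{BVI}(\Phi,\Gamma)$ terminates for every $\varepsilon>0$.
\item[(c)] The fixed point of $\Gamma$ is \emph{stably unique at $\init$}: for every $\varepsilon>0$ there is $\eta>0$ such that $\|u-\Gamma u\|\le\eta$ implies $|u(\init)-V(\init)|\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower sequence increases to $V$, and the upper sequence decreases to $V^\sharp\ge V$. This gives correctness and the equivalence of (a) and (b).

Assume (a). Choose $n\ge1$ such that $\Phi^n\bot$ and $\Gamma^n\top$ are within $\varepsilon/2$ of $V$ at $\init$, and put $\eta:=\varepsilon/(2n)$. If $\|u-\Gamma u\|\le\eta$, then $\|u-\Gamma^nu\|\le\varepsilon/2$ by non-expansiveness. Also $\Phi^n\bot=\Gamma^n\bot\le\Gamma^nu\le\Gamma^n\top$. This gives (c).

Assume (c). For $0<\eta<1$, the map $\Gamma_\eta u:=\eta+(1-\eta)\Gamma u$ is a monotone contraction of $[0,1]^S$, and $\Gamma_\eta u\ge\Gamma u$. Its fixed point $u_\eta=\lim_n\Gamma_\eta^n\top$ is therefore at least $\Gamma^\omega\top=V^\sharp$. It satisfies $\|u_\eta-\Gamma u_\eta\|\le\eta$. Letting $\eta\to0$ gives $V^\sharp(\init)\le V(\init)$, hence (a). \qed
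\end{proof}

For finite $S$, compactness makes stable uniqueness at all states equivalent to plain uniqueness. For infinite $S$ it is strictly stronger (Ex.~\ref{ex:stable}).

The fair walk is itself a worst case for Thm.~\ref{thm:key}(i). The proof is in the appendix.

\begin{proposition}[sharpness]\label{prop:tight}
Regard the fair walk on $R$ with speed $q$ as a game with target $\{1\}$, and let $w$ be the identity function, which is a certificate.
\begin{enumerate}
\item[(i)] For every scale $R$ and $q=1$, we have $\Theta^{n+1}\top=h_n\circ w$ for all $n$.
\item[(ii)] For $R=R_m$ and $q=2p$, where $p\le\frac13$ or $p=\frac12$, the game is $p$-bounded and $\Omega^{n+1}\top=h_n\circ w$ for all $n$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds at the Same Rate}

The sequence $\Phi^n\bot$ obeys no bound in terms of the values alone. For example, take a state that moves to the target with a tiny probability and loops otherwise. We speed up the lower sequence by dualizing caps, with $\Theta$ in the place of $\Phi$.

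\begin{definition}[floor operator $\Lambda$]
For $c\in[0,1]$, let $\ell\up{D,c}$ be $\max(\ell,c)$ on $D$ and $\ell$ elsewhere. The pair $(D,c)$ is a \emph{floor for $\ell$} if $\Theta(\ell\up{D,c})\ge c$ on $D$. We put
\[
(\Lambda\ell)(s):=\sup\{c:\ (D,c)\text{ is a floor for }\ell\text{ and }s\in D\}.
\]
\end{definition}

\begin{lemma}\label{lem:affine}
Let $L$ be affine and non-decreasing, with $L(0)\le0$. If $u\in[0,1]^S$ and $L\circ V\le u$, then $L\circ V\le\Theta u$.
\end{lemma}
\begin{proof}
Otherwise there are a cap $(E,x)$ for $u$ and a state $s\in E$ with $0\le x<L(V(s))\le1$. Then $E$ avoids $T$, the slope of $L$ is positive, and $y:=L^{-1}(x)$ lies in $[0,V(s))$. We have $L\circ(V\dn{E,y})\le u\dn{E,x}$. By \eqref{eq:affine}, $L(F_{s'}(V\dn{E,y}))\le x$ for all $s'\in E$. So $(E,y)$ is a cap for $V$, which contradicts $\Theta V=V$. \qed
\end{proof}

\begin{theorem}\label{thm:twosided}
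Consider any game in which $V$ takes finitely many values, for instance any finite-state game. Let $R:=V(S)\cup\{0,1\}$ and $q=1$. For all $n\ge0$,
\[
h'_n\circ V\ \le\ \Lambda^{n+1}\bot\ \le\ V\ \le\ \Theta^{n+1}\top\ \le\ h_n\circ V .
\]
Hence, for $0<\varepsilon<1$, $\mathrm{BVI}(\Lambda,\Theta)$ returns $V(\init)$ up to $\varepsilon$ after at most $1+\lceil H(R)\rceil\lceil\log_2(1/\varepsilon)\rceil$ iterations.
\end{theorem}
\begin{proof}
Since $V$ is a finite certificate, Thm.~\ref{thm:key} gives the last two inequalities and $\nu\Theta=V$.

For the second inequality, let $(D,c)$ be a floor for some $\ell\le V$, and put $f:=V\up{D,c}$. By monotonicity, $\Theta f\ge\Theta V=V$ everywhere and $\Theta f\ge c$ on $D$. So $f\le\Theta f$, and hence $f\le\nu\Theta=V$. Thus $c\le V$ on $D$, which shows $\Lambda\ell\le V$.

For the first inequality, start with $D:=\{V=1\}$ and the affine function $L$ with $L(v_{k-1})=0$ and $L(1)=1$. Every $\ell$ satisfies $\ell\up{D,1}\ge L\circ V$, so $(D,1)$ is a floor by Lem.~\ref{lem:affine}. This proves the case $n=0$, and it handles $\{V=1\}$ for all $n$. On $\{V=0\}$ there is nothing to prove.

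Now suppose $\ell\ge h'_n\circ V$, and fix $0<j<k$. Let $L$ be the chord of $h'_n$ around $v_j$, let $D:=\{V=v_j\}$, and let $c:=L(v_j)=h'_{n+1}(v_j)$. The chord is non-decreasing. By convexity, $L(v_i)\le h'_n(v_i)$ for $i\ne j$. So $L(0)\le0$ and $\ell\up{D,c}\ge L\circ V$. By Lem.~\ref{lem:affine}, $(D,c)$ is a floor. Hence $\Lambda\ell\ge h'_{n+1}\circ V$.

The iteration bound follows from Lem.~\ref{lem:walk}(ii). \qed
\end{proof}

The algorithm does not need to know $R$. For finite $S$ and fixed $c$, the largest $D$ such that $(D,c)$ is a floor is found by starting from $S$ and repeatedly deleting the states that violate the condition. By Lem.~\ref{lem:basic}(i), a floor remains a floor when $c$ is lowered. So bisection computes $\Lambda\ell$, rounded down to $R_m$, with $O(|S|^2(1+\log m))$ runs of Alg.~\ref{alg:cap}. These runs need exact thresholds.

\subsection{Games with Infinitely Many Values}

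For $\Omega$, a quantitative form of maximality inheritance gives a second estimate. It ignores the gaps, and it extends to some infinite sets of values.

\begin{theorem}\label{thm:wo}
Let $w$ be a certificate in a $p$-bounded turn-based SG.
\begin{enumerate}
\item[(i)] If $w$ takes $k\ge1$ values below $1$, then $\Omega^{kn}\top\le w+(1-p^k)^n$ for all $n$.
\item[(ii)] If $w(S)$ is well-ordered, then $\sup_S\,(\Omega^n\top-w)^+\to0$.
\end{enumerate}
In particular, if $V(S)$ is well-ordered, then $V^\sharp=V$, the fixed point of $\Omega$ is unique, and 2WP-BVI always terminates.
\end{theorem}
\begin{proof}
Let $u_n:=\Omega^n\top$. For real $v$, let $\Delta_n(v)$ be the supremum of $(u_n-w)^+$ on $\{w>v\}$, with $\sup\emptyset=0$. Put $M_n:=\Delta_n(-1)$. These quantities are non-increasing in $n$ and in $v$. A $v$-exit enters $\{w>v\}$ with probability at least $p$, and its expectation of $w$ is at most $v$. So for $0\le v<1$, Lem.~\ref{lem:exit} gives
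\begin{equation}\label{eq:gap}
u_{n+1}\le v+(1-p)M_n+p\,\Delta_n(v)\qquad\text{on }\{w\le v\}.
\end{equation}

(i) Let $y_0:=1$, and let $y_1>\dots>y_k$ be the values below $1$. We claim that $u_{n+i}-w\le(1-p^i)M_n$ on $\{w\ge y_i\}$. This is trivial for $i=0$. The induction step is \eqref{eq:gap} with $v=y_i$, because $(1-p)+p(1-p^{i-1})=1-p^i$. Hence $M_{n+k}\le(1-p^k)M_n$.

(ii) Let $\Delta(v):=\lim_n\Delta_n(v)$ and $M:=\lim_nM_n$, and suppose $M>0$. Put $v^\star:=\sup\{v:\Delta(v)=M\}$. We have $\Delta(v)=M$ for $v<0$, and $\Delta(v)\le(1-v)^+$ for all $v$. So $0\le v^\star<1$.

By well-ordering, $w$ takes no value in $(v^\star,v^\star+\eta]$ for some $\eta>0$. Hence $\Delta(v^\star)=\Delta(v^\star+\eta)<M$. Let $\xi:=p(M-\Delta(v^\star))/2>0$. On $\{v^\star-\xi<w\le v^\star\}$, inequality \eqref{eq:gap} gives
\[
u_{n+1}-w\le\xi+(1-p)M_n+p\,\Delta_n(v^\star),
\]
and the right-hand side tends to $M-\xi$. Therefore $\Delta(v^\star-\xi)\le\max(\Delta(v^\star),M-\xi)<M$. As $\Delta$ is non-increasing, this contradicts the choice of $v^\star$.

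The last claim follows by taking $w=V$ and applying Thms.~\ref{thm:key} and~\ref{thm:iff}. \qed
\end{proof}

For example, $V(S)$ is well-ordered if $V$ is monotone for some well-quasi-order on $S$.

Thm.~\ref{thm:key} is also useful when $V^\sharp\ne V$. A \emph{stochastic pushdown game} is a turn-based SG on the configurations of a pushdown system. The control state and the top stack symbol determine the owner and the actions. Each action is a rational distribution over finitely many pushdown rules, and the target is a regular set of configurations.

\begin{corollary}\label{cor:pushdown}
In a stochastic pushdown game, each $\Omega^n\top$ is a finite certificate with rational values and regular level sets, and it can be computed. If $V_\Pi(s)<c$ for some finite partition $\Pi$ with arbitrary blocks, then $(\Omega^n\top)(s)<c$ for some $n$. Thus the iteration finds a partition with regular blocks that proves the same bound.
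\end{corollary}

The proof is in the appendix.

\subsection{Comparison with 2WP-BVI on Finite Games}

In a finite turn-based SG, setting (W) applies and $V^\sharp=V$. So Thms.~\ref{thm:key} and~\ref{thm:iff} contain~\cite[Thms.~5.5 and~5.6]{PTH25} and add a rate for the upper sequence. Two examples show why the infinite case takes the form it does.

\begin{example}[$\Omega$ needs $p$-boundedness]
Take Maximizer's states $s_1,s_2,\dots$, a target and a sink. At $s_i$, action $\alpha$ leads to $s_{i+1}$. Action $\beta$ leads to the target and to the sink with probability $2^{-i-1}$ each, and otherwise stays at $s_i$. Then $V(s_i)=\frac12$, so $V^\sharp=V$.

Let $u$ be $0$ at the sink and $1$ elsewhere. The path from $s_i$ that leaves at $s_j$, for $j\ge i$, has width $1-2^{-j-1}$. Hence $\Omega u=u$, and $\Omega^\omega\top\ne V^\sharp$. In contrast, Thm.~\ref{thm:key} with $R=R_2$ gives $\Theta^2\top=V$.
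\end{example}

\begin{example}[plain uniqueness does not give termination]\label{ex:stable}
Keep the states $s_i$ and the action $\alpha$. Now let $\beta$ lead from $s_i$ to the midpoint of a private copy of the fair walk on $R_{2i}$, with speed $1$ and target $1$. This SG is $\frac12$-bounded, and $V(s_i)=\frac12$.

Each walk is a finite game that cannot be left, so a fixed point $u$ of $\Omega$ equals $V$ on it. Every action $\beta$ then has width $\frac12$, which forces $u(s_i)\le\frac12$. So $\Omega$ has a unique fixed point.

However, by Prop.~\ref{prop:tight}, $\Omega^n\top$ equals $1$ at the midpoint of the $j$-th walk for all $j\ge n$. Induction on $n$ gives $(\Omega^n\top)(s_i)=1$ for all $n$ and $i$. So 2WP-BVI does not terminate at $s_1$ for $\varepsilon<\frac14$.
\end{example}

\section{Related Work}\label{sec:related}

\emph{Widest paths and traps.}
The closest work is~\cite{PTH25}, from which we take $\Omega$, the BVI scheme, and the idea behind the proof of Thm.~\ref{thm:wo}. Heck et al.~\cite{Heck26} define an operator with a unique fixed point for finite-state robust MDPs, using sets in which the agent is trapped at a given level. Caps are related to their traps, but they evaluate actions against the lowered function $u\dn{D,c}$. That work treats total rewards, and~\cite{PH26} treats parity objectives. We address neither.

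\smallskip\emph{Deflating.}
Lowering an upper bound on a set of states goes back to the deflation of end components by Kelmendi et al.~\cite{KKKW18}. Baldan et al.~\cite{BEKP23} give a related lattice-theoretic method. Grobelna et al.~\cite{GKW25} extend deflation to finite concurrent games. Their lower sequence is $\Phi^n\bot$, which can need doubly exponentially many steps even when all values are $0$ or $1$~\cite{HIM14}. On such games, $\mathrm{BVI}(\Lambda,\Theta)$ is exact after one iteration. The greedy deletion in Alg.~\ref{alg:cap} follows the pattern of the Dijkstra-type algorithm of~\cite{PTH25} and of smallest-last orderings~\cite{MB83}.

\smallskip\emph{Convergence rates.}
Ibsen-Jensen and Miltersen~\cite{IM12} interleave value iteration with the solution of deterministic games, and they bound the rate by identifying an extremal game. Their games are finite and their parameter is the number of coin-toss positions. Our extremal game depends instead on the values of a certificate. Composing a supermartingale with a concave non-decreasing function, and the estimate in Lem.~\ref{lem:walk}, are classical tools.

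\smallskip\emph{Abstraction and infinite systems.}
The bounds $V_\Pi$ follow game-based abstraction~\cite{KNP06} and its description by best abstract transformers~\cite{WZ10}. Thm.~\ref{thm:key} is a relative completeness result, in the spirit of~\cite{BPR02} for non-probabilistic programs. Sufficient conditions for approximating reachability in infinite systems include decisiveness~\cite{ABM07,BBBFV}, Lipschitz continuity with absorption~\cite{GKMW22}, and stochastic monotonicity of well-structured Markov chains~\cite{FFFY26}. Bro\v{z}ek~\cite{Bro11} uses a condition on the accumulation points of the set of values to obtain optimal strategies. We know of no earlier identification of the limit of a BVI operator with $V^\sharp$.

\section{Conclusions and Future Work}\label{sec:conclusion}

On $p$-bounded turn-based SGs of any size, widest path iteration converges to the infimum of the bounds given by finite abstractions. The cap operator has the same limit in every game. When value iteration from below converges to $V$, this yields an exact criterion for termination and for stable uniqueness. Concavity inheritance also yields a sharp rate.

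Plain uniqueness is strictly weaker than stable uniqueness, and we have not characterized it. Other open directions are reward and parity objectives, and an experimental evaluation of $\mathrm{BVI}(\Lambda,\Theta)$, which we have not implemented.

\appendix
\section*{Appendix: Omitted Proofs}

\begin{proof}[of Prop.~\ref{prop:tight}]
In (ii), the probabilities at an interior point are $p$, $p$ and $1-2p$, so the game is $p$-bounded. Thus Thm.~\ref{thm:key}(i) gives the inequality $\le$ in both parts.

For the converse, let $g$ be $\top$ or some $h_n$. Then $g$ and $K_qg$ are non-decreasing. It suffices to show $(\Gamma g)(v)\ge(K_qg)(v)$ for $v>0$, since this gives $\Gamma\top\ge h_0$ and $\Gamma h_n\ge h_{n+1}$.

(i) Let $(D,c)$ be a cap for $g$ with $v\in D$, and let $v_j:=\max D\ge v$. If $v_j=1$, then $c=1$. Otherwise, let $r>0$ be the probability of moving up from $v_j$. Since $v_{j+1}\notin D$, the cap condition at $v_j$ gives
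\[
c\ge r\,g(v_{j+1})+(1-r)\min(g(v_{j-1}),c).
\]
If the minimum is $g(v_{j-1})$, then $c\ge(Kg)(v_j)$. If it is $c$, then $c\ge g(v_{j+1})\ge(Kg)(v_j)$. In both cases $c\ge(Kg)(v)$.

(ii) The action at $v_j$ has width $(K_qg)(v_j)$, which is non-decreasing in $j$. So the path that climbs straight from $v$ to $1$ has width $(K_qg)(v)$. \qed
\end{proof}

\begin{proof}[of Cor.~\ref{cor:pushdown}]
We use the following result~\cite{BEM97,Cac02}. In a non-stochastic two-player pushdown game, the set of configurations from which a player can force a visit to a given regular set is regular, and an automaton for it can be computed.

Suppose that $u$ has finitely many rational values and regular level sets. Preimages of regular sets under pushdown rules are effectively regular. So each $\phi_u(\cdot,a)$ also has finitely many rational values and computable regular level sets. Let $C$ consist of these widths together with $0$ and $1$. The operator $\Psi_u$ preserves $C^S$, which is closed under suprema. Hence $\Omega u$ has values in $C$.

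Fix a positive $x\in C$. Then $\{\Omega u\ge x\}$ is the least set $Y\supseteq T$ with the following closure property: $s\in Y$ whenever some action (for Maximizer) or every action (for Minimizer) has width at least $x$ and a successor in $Y$. This is Maximizer's winning region in a reachability game. In that game the owner of a state picks the action, Maximizer picks the successor, and actions of width below $x$ lead to a sink.

The width tests are regular. We make them depend only on the control state and the top symbol, by annotating the stack with the runs of deterministic automata that read it from the bottom. The quoted result then applies. Restricting the winning region to correctly annotated stacks and erasing the annotations yields an automaton for $Y$.

By induction, every $\Omega^n\top$ has the stated form, and it is a certificate by Lem.~\ref{lem:basic}(iii). The game has finitely many distinct probabilities, so it is $p$-bounded. If $V_\Pi(s)<c$, then $(\Omega^\omega\top)(s)=V^\sharp(s)<c$ by Thm.~\ref{thm:key}, so $(\Omega^n\top)(s)<c$ for some $n$. By the proof of Lem.~\ref{lem:cert}, the level sets of this iterate form the required partition. \qed
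\end{proof}

\end{document}
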